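\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[breaklinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\R^{3\times3}_{\mathrm{Sym}}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\diag}{diag}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}

\title{\bfseries Parameter complexity of symmetric polyconvex neural networks in three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Symmetric polyconvex neural networks approximate every symmetric polyconvex energy, but their universality says nothing about cost. We prove lower bounds on the size of such networks when their inputs are the entries of a $3\times3$ strain and of its minors. The bounds hold for every depth, all weights, and all convex non-decreasing activations of two variables. Consider an isotropic double-well energy with well-ordered moduli in which the stiffer phase has the lower minimum. Approximating its symmetric polyconvex envelope with uniform error $\tau$ on a sufficiently large ball requires size at least $c\tau^{-1/2}|\log\tau|^{-5}$. The same bound holds for the largest principal strain, and for this energy it is optimal up to logarithms. Size $O(|\log\tau|)$ suffices for the largest principal strain in two dimensions, and size $O(|\log\tau|^2)$ suffices in three dimensions if convexity is not enforced. For this energy the exponent $1/2$ persists for activations of up to four variables, whereas one activation of five variables gives an exact representation. The proof rests on a rigidity property of hidden neurons. It also shows that input-convex networks with pairwise activations need size $\Omega(N)$ to represent the support function of a four-dimensional cyclic polytope with $N$ vertices, whose extension complexity is $O(\log^2N)$.
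\end{abstract}

\section{Introduction}

Neural network models of stored energies are commonly built so that every choice of weights yields a polyconvex function \cite{Klein,Geuken}. In small-strain elasticity the appropriate notion is symmetric polyconvexity \cite{BKS}. Gammer \cite{Gammer} recently introduced symmetric polyconvex neural networks (SPCNNs), which are input-convex networks \cite{Amos} in the minors of the strain with sign conditions and pairwise activations. He proved that they are universal and trained them on the envelope of a planar double-well energy.

The reason for preferring a deep architecture to a plain maximum of affine functions is efficiency, and there is evidence that the gain can be large. An SPCNN with $O(N)$ neurons can have of the order of $N^{12}$ affine pieces \cite{Gammer}. Deep networks with pairwise maxima even approximate quadratic functions with an error that is exponentially small in the number of parameters \cite{HKS}. One would like to know whether the energies and envelopes of three-dimensional elasticity can be represented so economically, perhaps after a better choice of activation.

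We show that they cannot. Our main result concerns isotropic energies that touch a polyaffine function in a certain axially symmetric way. For these, every SPCNN with uniform error $\tau$ has size at least
\begin{equation}\label{eq:intro}
c\,\tau^{-1/2}\,|\log\tau|^{-5}.
\end{equation}
Size counts neurons and non-zero parameters. Depth and weights are unrestricted. Each pair of neurons may have its own convex non-decreasing activation, designed for the target and free of charge.

The contact condition holds, on a sufficiently large ball, for the envelope of every isotropic double-well energy with well-ordered moduli whose stiffer phase has the lower minimum. This is the three-dimensional counterpart of the benchmark in \cite{Gammer}. It also holds for the largest principal strain $\lmax$, that is, for Rankine's criterion. For $\lmax$ we construct networks of size $C\tau^{-1/2}|\log\tau|$, so the exponent in \eqref{eq:intro} is optimal. A plain maximum of affine functions needs $c\tau^{-1}$ terms here, so depth gains a square root and no more. The obstruction for $\lmax$ disappears in two dimensions, without the convexity constraint, or with activations of five variables. It remains for activations of four variables. All lower bounds concern networks that receive matrix entries. They do not apply to the reduced isotropic architectures of \cite{Gammer}, which receive eigenvalues computed outside the network.

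The proof looks at the network from the inside. For each direction $x$, the target has a tangent plane whose distance from the energy, at the uniaxial strain with axis $y$, is comparable to $(x\cdot y)^2$. Every hidden neuron that contributes to this plane inherits these zeros. Since any two directions $x,x'$ are orthogonal to a common $y$, the neuron has to behave like a multiple of the target itself. The multiple is zero at the inputs and positive at the output. We show that a single activation can increase it, on average over $x$, by no more than $\sqrt\tau$ times a power of $|\log\tau|$.

Section~2 fixes the terminology and reviews earlier bounds. Section~3 proves the general lower bound. Section~4 applies it to double-well energies and principal strain criteria, gives the matching construction, and treats cyclic polytopes.

\section{Preliminaries}

Throughout, $U=\{\varepsilon\in\Sym:|\varepsilon|\le R\}$ is a ball in the Frobenius norm and $\tau>0$ is small. The positive constants $c,C$ may depend on the target energy and on $U$, but never on the network or on $\tau$.

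\subsection{Symmetric polyconvexity, isotropy, and envelopes}

By \cite{BKS}, a function $F\colon\Sym\to\R$ is symmetric polyconvex if and only if $F(\varepsilon)=G(\varepsilon,\cof\varepsilon)$ for a convex $G$ that is non-increasing in its second argument with respect to the semidefinite order. In two dimensions the determinant replaces the cofactor. The envelope $W^{\mathrm{spc}}$ is the supremum of all symmetric polyconvex minorants of $W$. We call $F$ isotropic if $F(Q^T\varepsilon Q)=F(\varepsilon)$ for all $Q\in\mathrm O(3)$, and we then write $f(\nu)=F(\diag\nu)$ for $\nu\in\R^3$. Isotropy passes from $W$ to $W^{\mathrm{spc}}$.

We collect all minors in
\[
M(\varepsilon)=(\varepsilon,\cof\varepsilon,\det\varepsilon)\in E:=\Sym\times\Sym\times\R .
\]
The map $M$ is affine along rank-one lines. Hence $M(\varepsilon-s\,y\otimes y)-M(\varepsilon)$ is a linear function of $y\otimes y$. Moreover, in any fixed orthonormal frame, $M(\diag\nu)$ is \emph{multi-affine}, that is, affine in each $\nu_i$ separately.

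\subsection{Overview of the literature on the size of convex networks}

Hundrieser, Kong and Schmidt-Hieber \cite{HKS} study pairwise activations for convex functions. They prove exponential convergence for quadratics and for monomials on $[0,1]$, and they show that ReLU-based input-convex networks converge only algebraically. The latter bound counts affine pieces, as does the one in \cite{LHP}. Such a count gives little for deep networks with pairwise maxima, and nothing for smooth activations.

Hertrich and Loho \cite{HL} bound the size of input-convex maxout networks from below by extension complexity. Hertrich and Stargalla \cite{HS} prove exponential lower bounds for directed spanning trees and bipartite matchings, and thereby separate input-convex from unconstrained maxout networks. These results use piecewise linear activations and let the dimension grow. Here the dimension is fixed, the accuracy increases, and the activations are arbitrary.

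Two earlier ideas are close to our argument. Fawzi \cite{Fawzi} used the zeros of the kernel $(x\cdot y)^2$ to show that the $3\times3$ semidefinite cone has no exact second-order cone representation. Minkowski indecomposability of polytopes was used in \cite{Valerdi,Bakaev} to bound the depth of convex networks for exact representation. Lemma~\ref{lem:pencil} may be read as a stable form of indecomposability, which we use to bound size.

\subsection{Networks and their size}

We use the architecture of \cite{Gammer} and allow a general grouping size $k\ge2$. The case considered there is $k=2$.

\begin{Definition}
An SPCNN with grouping size $k$ is a recursion
\[
z^0=0,\qquad z^{i+1}=g^i\bigl(V^iz^i+A^i(\xi,\eta)\bigr)
\]
whose last term is a scalar. The matrices $V^i$ have non-negative entries. The components of $A^i$ are affine in $(\xi,\eta)\in\Sym\times\Sym$ and non-increasing in $\eta$. The map $g^i$ applies a convex non-decreasing function $\R^k\to\R$ to each group of $k$ neurons, and this function may vary from group to group. The output is the last term, evaluated at $(\xi,\eta)=(\varepsilon,\cof\varepsilon)$. The \emph{size} is the number of neurons plus the number of non-zero weights and biases. We write $P_k(F,U,\tau)$ for the least size of an SPCNN whose output differs from $F$ by at most $\tau$ on $U$.
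\end{Definition}

We prove the lower bounds in a more general model.

\begin{Definition}
A \emph{convex circuit} with grouping size $k$ on a vector space is a sequence of real functions $z_1,\dots,z_n$, called nodes. Each node is either an \emph{input}, meaning an arbitrary affine function, or a \emph{gate}
\[
z_j=g_j(z_{j_1},\dots,z_{j_k}),\qquad j_1,\dots,j_k<j,
\]
with $g_j\colon\R^k\to\R$ convex and non-decreasing. A circuit on $E$ has the output $z_n\circ M$.
\end{Definition}

A non-negative combination of two nodes is a gate. An SPCNN of size $P$ is therefore a convex circuit on $E$ with $O(P)$ nodes and the same grouping size. Circuits may also use the determinant, arbitrary skip connections, and cofactor weights of either sign. Maxima, LogSumExp functions and Euclidean norms of many affine terms can be assembled from gates with $k=2$, at a cost proportional to the number of terms.

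\section{Lower bounds for symmetric polyconvex neural networks}

\subsection{Tangent planes and axial contacts}

We begin with backpropagation. Fix a circuit and a base point $Z$. For each gate choose a subgradient $(p_{j1},\dots,p_{jk})$ of $g_j$ at $(z_{j_r}(Z))_r$. Its entries are non-negative. Define affine functions by $\ell_j=z_j$ for inputs and
\[
\ell_j=z_j(Z)+\sum_{r=1}^kp_{jr}\bigl(\ell_{j_r}-z_{j_r}(Z)\bigr)
\]
for gates, so that $\ell_j(Z)=z_j(Z)$. Define multipliers by
\[
m_n=1,\qquad m_i=\sum_{(j,r):\,j_r=i}m_jp_{jr}\quad(i<n).
\]

\begin{Lemma}\label{lem:back}
For every node $i$ we have $\ell_i\le z_i$ and $m_i(z_i-\ell_i)\le z_n-\ell_n$. If $a_1,\dots,a_n$ are numbers that vanish at the inputs, then
\begin{equation}\label{eq:telescope}
a_n=\sum_{j\text{ gate}}m_j\Bigl(a_j-\sum_{r=1}^kp_{jr}a_{j_r}\Bigr).
\end{equation}
\end{Lemma}

\begin{proof}
The subgradient inequality gives $z_j-\ell_j\ge\sum_rp_{jr}(z_{j_r}-\ell_{j_r})$, so all these differences are non-negative. The multiplier $m_i$ is the sum, over all paths from $n$ down to $i$, of the product of the $p_{jr}$ along the path. Iterating the inequality thus proves the second claim. Finally, the subtracted terms in \eqref{eq:telescope} add up to $\sum_{i<n}m_ia_i$.
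\end{proof}

The next definition describes the energies to which the lower bound applies. It involves diagonal strains only.

\begin{Definition}\label{def:contact}
An isotropic function $F$ has an \emph{axial contact} in $U$ if there are a multi-affine $q\colon\R^3\to\R$, numbers $t_0,r_0$ and $s\ne0$, and points $\zeta^1,\dots,\zeta^4\in\R^2$ with the following properties.
\begin{enumerate}[label=(\roman*),noitemsep]
\item A multi-affine function $\psi$ on $\R^2$ is determined by the values $\psi(\zeta^l)$. There are weights $\theta_l>0$ such that $\psi(r_0,r_0)=\sum_l\theta_l\psi(\zeta^l)$ for all such $\psi$.
\item $f(t_0,r_0,r_0)\ge q(t_0,r_0,r_0)$, and $f(t,\zeta^l)\le q(t,\zeta^l)+C(t-t_0)^2$ for all $l$ and all $t$ near $t_0$.
\item $f(t_0,t_0,t_0-s)=q(t_0,t_0,t_0-s)>q(t_0-s,t_0,t_0)$.
\end{enumerate}
The diagonal strains with entries $(t_0,r_0,r_0)$, $(t_0,\zeta^l)$ and $(t_0,t_0,t_0-s)$ are required to lie in the interior of $U$. The contact is \emph{strong} if, in addition, $t_0I\in U$ and $f(t_0,t_0,t_0)=q(t_0,t_0,t_0)$.
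\end{Definition}

For unit vectors $x,y$ we define base strains and test strains by
\[
B_x=t_0\,x\otimes x+r_0(I-x\otimes x),\qquad T_y=t_0I-s\,y\otimes y .
\]

\begin{Lemma}\label{lem:tangent}
Let $F$ have an axial contact in $U$, and let $G\colon E\to\R$ satisfy $|G\circ M-F|\le\tau$ on $U$. Let $\ell\le G$ be affine with equality at $M(B_x)$. Then, for small $\tau$ and all unit vectors $y$,
\[
c(x\cdot y)^2-C\tau\le(G-\ell)(M(T_y))\le C\bigl((x\cdot y)^2+\tau\bigr).
\]
If the contact is strong, then also $(G-\ell)(M(t_0I))\le C\tau$.
\end{Lemma}

\begin{proof}
Work in any orthonormal frame with first vector $x$. In this frame $B_x=\diag(t_0,r_0,r_0)$. Write
\[
\ell(M(\diag\nu))-q(\nu)=\psi_0(\nu_2,\nu_3)+(\nu_1-t_0)\,\psi_1(\nu_2,\nu_3)
\]
with multi-affine $\psi_0,\psi_1$. The left-hand side is at most $f-q+\tau$ whenever $\diag\nu\in U$. By (ii), $\psi_0(\zeta^l)\le\tau$ and $\psi_0(r_0,r_0)\ge-\tau$. By (i), all four values $\psi_0(\zeta^l)$ are $O(\tau)$, and so are the coefficients of $\psi_0$. Now take $\nu=(t_0\pm\sqrt\tau,\zeta^l)$. Then (ii) gives $\pm\sqrt\tau\,\psi_1(\zeta^l)\le C\tau$, so the coefficients of $\psi_1$ are $O(\sqrt\tau)$.

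By isotropy, $F(T_y)=f_*:=f(t_0,t_0,t_0-s)$ for all $y$. The function
\[
\Psi(y)=f_*+\tau-\ell(M(T_y))
\]
is non-negative on the unit sphere and is the restriction of a quadratic form. If $y\perp x$, take $y$ as the third vector of the frame. Then (iii) gives $\Psi(y)=\tau-\psi_0(t_0,t_0-s)=O(\tau)$. On the other hand,
\[
\Psi(x)=f_*-q(t_0-s,t_0,t_0)+O(\sqrt\tau)\in[c,C].
\]
Since $\sqrt\Psi$ is a seminorm, $\sqrt{\Psi(y)}=|x\cdot y|\sqrt{\Psi(x)}+O(\sqrt\tau)$ for all unit $y$. This proves the first claim, because $(G-\ell)(M(T_y))=\Psi(y)+O(\tau)$. The second claim follows from $\psi_0(t_0,t_0)=O(\tau)$.
\end{proof}

\subsection{Rigidity of the hidden nodes}

In this subsection $F$ has an axial contact in $U$, and we fix a circuit on $E$ whose output is within $\tau=\delta^2$ of $F$ on $U$. We assume that $k\le3$, or that $k\le4$ and the contact is strong.

We parametrize directions by the square $X=[-1,1]^2\times\{1\}\subset\R^3$ and denote area in $X$ by $|\cdot|$. For a unit vector $y$, the set $\{x\in X:|x\cdot y|\le u\}$ is called a \emph{strip of width $u$}. Its area is at most $Cu$.

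For $x\in X$ we apply the construction of Lemma~\ref{lem:back} with $Z=M(B_{x/|x|})$, using the subgradients of least norm. The resulting $p_{jr}(x)$, $m_i(x)$ and $\ell_{i,x}$ are bounded Borel functions of $x$. For $y\ne0$ put
\[
S_i(x,y)=|y|^2\,(z_i-\ell_{i,x})\bigl(M(T_{y/|y|})\bigr),
\]
and put $S_i(x,0)=0$. If the contact is strong, we subtract $|y|^2(z_i-\ell_{i,x})(M(t_0I))$ from this expression. We need four properties.
\begin{enumerate}[label=(\alph*),noitemsep]
\item $S_i(x,\cdot)-S_i(x',\cdot)$ is a quadratic form, and $S_i=0$ for inputs.
\item $m_i(x)|S_i(x,y)|\le C\bigl((x\cdot y)^2+\delta^2|y|^2\bigr)$.
\item $S_n(x,y)\ge c(x\cdot y)^2-C\delta^2|y|^2$.
\item For each gate $j$, the functions $S_j(x,\cdot)-\sum_rp_{jr}(x)S_{j_r}(x,\cdot)$, $x\in X$, lie in a linear space of dimension at most five.
\end{enumerate}
Property (a) holds because $\ell_{i,x}-\ell_{i,x'}$ is affine. Properties (b) and (c) follow from Lemmas~\ref{lem:back} and~\ref{lem:tangent}. For (d), note that $\ell_{j,x}-\sum_rp_{jr}(x)\ell_{j_r,x}$ is a constant. The functions in question are therefore combinations of $k+2$ fixed functions, which come from $z_j,z_{j_1},\dots,z_{j_k}$ and the constant. In the strong case the constant cancels and $k+1$ functions suffice.

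Let $m_i^*=\sup_Xm_i$. Choose $x_i\in X$ with $m_i(x_i)\ge m_i^*/2$ and a unit vector $y_i\perp x_i$, and set
\[
a_i(x)=\frac{S_i(x,y_i)}{(x\cdot y_i)^2+\delta^2}.
\]
By (b), $|m_ia_i|\le C$. The next lemma shows that $a_i(x)$ measures the multiple of the target that node $i$ carries. We call $x'\in X$ \emph{admissible} for $(i,x)$ if
\[
m_i(x)\le2\max\{m_i(x'),\,\delta^2m_i^*\}.
\]
In particular, $x_i$ is always admissible.

\begin{Lemma}[Rigidity]\label{lem:pencil}
If $x'$ is admissible for $(i,x)$, there is a number $\alpha_i(x,x')$ of modulus at most $C$ such that
\begin{equation}\label{eq:pencil}
\bigl|m_i(x)S_i(x,y)-\alpha_i(x,x')(x\cdot y)^2\bigr|\le C\bigl(\delta|x\cdot y||y|+\delta^2|y|^2\bigr)\quad\text{for all }y\perp x'.
\end{equation}
If $x''$ is also admissible and $y\neq0$ is orthogonal to both $x'$ and $x''$, then
\begin{equation}\label{eq:consistent}
|\alpha_i(x,x')-\alpha_i(x,x'')|\,|x\cdot y|\le C\delta|y|.
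\end{equation}
Moreover,
\begin{equation}\label{eq:potential}
|\alpha_i(x,x_i)-m_i(x)a_i(x)|\,|x\cdot y_i|\le C\delta .
\end{equation}
\end{Lemma}

\begin{proof}
If $m_i(x)\le2m_i(x')$, put $\bar x=x'$. Otherwise $m_i(x)\le4\delta^2m_i(x_i)$, and we put $\bar x=x_i$. In either case (b) gives
\[
m_i(x)|S_i(\bar x,y)|\le C\delta^2|y|^2\qquad\text{for }y\perp x'.
\]
By (a), $\Psi=m_i(x)\bigl(S_i(x,\cdot)-S_i(\bar x,\cdot)\bigr)$ is a quadratic form. On the plane orthogonal to $x'$ it differs from $m_i(x)S_i(x,\cdot)$ by $O(\delta^2|y|^2)$, and there
\[
|\Psi(y)|\le C\bigl((x\cdot y)^2+\delta^2|y|^2\bigr).
\]
Choose an orthonormal basis $e,e'$ of this plane with $x\cdot e'=0$, and let $t=x\cdot e$. A bound of a quadratic form by a positive definite one passes to the associated bilinear forms. Hence
\[
|\Psi(e)|\le C(t^2+\delta^2),\qquad|\Psi(e,e')|\le C\delta(|t|+\delta),\qquad|\Psi(e')|\le C\delta^2 .
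\]
Set $\alpha_i(x,x')=\Psi(e)/(t^2+\delta^2)$. Expanding $y$ in the basis $e,e'$ gives \eqref{eq:pencil}.

If $|x\cdot y|\ge\delta|y|$, then \eqref{eq:consistent} follows by applying \eqref{eq:pencil} to $x'$ and to $x''$. Otherwise it follows from the boundedness of $\alpha_i$. To obtain \eqref{eq:potential}, take $x'=x_i$ and $y=y_i$ in \eqref{eq:pencil} and divide by $(x\cdot y_i)^2+\delta^2$.
\end{proof}

We now estimate the contribution of one gate to \eqref{eq:telescope}. Let $L=\lceil\log_2\delta^{-2}\rceil$.

\begin{Lemma}[Contribution of one gate]\label{lem:gate}
For every gate $j$, the function $\Lambda=m_j\bigl(a_j-\sum_rp_{jr}a_{j_r}\bigr)$ satisfies
\[
\int_X\Lambda\,\mathrm dx\le C\delta L^{k+3}.
\]
\end{Lemma}

\begin{proof}
\emph{Step 1: classes.} Put $j_0=j$ and $\rho_0=1$. For $r\ge1$ put $\rho_r=-m_jp_{jr}/m_{j_r}$, with $\rho_r=0$ where the denominator vanishes. Since $m_jp_{jr}\le m_{j_r}$, we have $|\rho_r|\le1$ and
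\[
\Lambda=\sum_{r=0}^k\rho_r\,m_{j_r}a_{j_r},\qquad
D:=m_j\Bigl(S_j-\sum_{r=1}^kp_{jr}S_{j_r}\Bigr)=\sum_{r=0}^k\rho_r\,m_{j_r}S_{j_r}.
\]
In particular, $|\Lambda|\le C_0$ for a constant $C_0\geq1$.

For a node $i$, divide $X$ into the sets $\{2^{-l-1}m_i^*<m_i\le2^{-l}m_i^*\}$ with $0\le l<L$ and the set $\{m_i\le2^{-L}m_i^*\}$. If $x,x'$ lie in the same set, then $x'$ is admissible for $(i,x)$. Intersecting these partitions for $i=j_0,\dots,j_k$ gives at most $(L+1)^{k+1}$ classes. It suffices to show that every class $A$ satisfies
\begin{equation}\label{eq:weak}
|\{x\in A:\Lambda(x)>\omega\}|\le C\delta L/\omega\qquad\text{for }\delta\le\omega\le C_0,
\end{equation}
since integration in $\omega$ then gives $\int_A\Lambda\le C\delta L^2$.

\emph{Step 2: a maximal triangle.} Let $H$ be a Borel subset of the set in \eqref{eq:weak}. Let $\Delta=\Delta(H)$ be the supremum of $|\det(x,x',x'')|$ over triples in $H$. Then $|H|\le C\Delta$. Suppose that $\Delta>C_1\delta/\omega$, where $C_1\ge C_0$ will be chosen below, and put $\eta=\delta/\Delta\le1$.

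Choose $x^1,x^2,x^3\in H$ whose determinant has modulus at least $\Delta/2$. By Cramer's rule, each $x\in H$ has the form $x=\sum_l\beta_lx^l$ with $|\beta_l|\le2$ and $\sum_l\beta_l=1$. The dual basis $e^1,e^2,e^3$ satisfies $x\cdot e^l=\beta_l$ and $|e^l|\le C/\Delta$. Let
\[
Y=\{e^1,\ e^2,\ e^3,\ e^1+e^2,\ e^1+e^3,\ e^2+e^3\}.
\]
Each of these six vectors is orthogonal to one of the $x^l$, and the right-hand side of \eqref{eq:pencil} is $O(\eta)$ for $x\in H$ and $y\in Y$.

We claim that for each $x\in H$ there is an index $l(x)$ such that
\begin{equation}\label{eq:six}
m_i(x)S_i(x,y)=\alpha_i(x,x^{l(x)})(x\cdot y)^2+O(\eta)\qquad(y\in Y,\ i=j_0,\dots,j_k).
\end{equation}
By symmetry we may assume $|\beta_1|\ge|\beta_2|\ge|\beta_3|$, so that $|\beta_1|\ge1/3$. We then take $l(x)=3$. Applying \eqref{eq:consistent} with $y=e^1$ and with $y=e^2$ gives
\[
|\alpha_i(x,x^2)-\alpha_i(x,x^3)|\le C\eta,\qquad|\alpha_i(x,x^1)-\alpha_i(x,x^3)|\,|\beta_2|\le C\eta .
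\]
The first estimate and \eqref{eq:pencil} prove \eqref{eq:six} for the five vectors that are orthogonal to $x^2$ or $x^3$. The remaining vector $y=e^2+e^3$ is orthogonal to $x^1$ and has $|x\cdot y|\le2|\beta_2|$, so the second estimate applies to it.

\emph{Step 3: confinement to a conic.} Set $\tilde\Lambda(x)=\sum_r\rho_r(x)\,\alpha_{j_r}(x,x^{l(x)})$. By \eqref{eq:six},
\begin{equation}\label{eq:D}
D(x,y)=\tilde\Lambda(x)(x\cdot y)^2+O(\eta)\qquad(x\in H,\ y\in Y).
\end{equation}
Choose unit vectors $y_{il}$ orthogonal to both $x_i$ and $x^l$. By \eqref{eq:consistent} and \eqref{eq:potential},
\[
|\alpha_i(x,x^l)-m_i(x)a_i(x)|\le\frac{C\delta}{|x\cdot y_{il}|}+\frac{C\delta}{|x\cdot y_i|}.
\]
Remove from $H$ the at most $4(k+1)$ strips of width $C\delta/\omega$ that belong to these vectors, with $C$ large. On the remaining set $H'$ we have $|\tilde\Lambda-\Lambda|\le\omega/2$, and hence $\tilde\Lambda\ge\omega/2$. Also $|H\setminus H'|\le C\delta/\omega$.

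The set $Y$ has six elements. By (d) there is therefore a unit vector $(b_y)_{y\in Y}$ with $\sum_yb_yD(x,y)=0$ for all $x$. The expression $\Psi(\beta)=\sum_yb_y(x\cdot y)^2$ is a quadratic form in $\beta$. Its norm is comparable to one, because the forms $\beta_l^2$ and $(\beta_l+\beta_{l'})^2$ are a basis. Normalize $\Psi$ so that its largest eigenvalue in modulus has modulus one. Then \eqref{eq:D} yields
\[
|\Psi(\beta)|\le u:=C_2\eta/\omega\qquad\text{on }H',
\]
where $C_2$ does not depend on $C_1$. Note that $c\delta\le u\le C_2/C_1$.

\emph{Step 4: iteration.} Let $\sigma$ be the second largest modulus of an eigenvalue of $\Psi$. We fix a small absolute constant $\sigma_0$, and then choose $C_1$ so large that $u\le\sigma_0$.

Suppose first that $\sigma\ge\sigma_0$. In a fixed ball of $\R^3$, the set $\{|\Psi|\le4u\}$ has volume at most $Cu\log(1/u)$. Indeed, its sections orthogonal to the third eigenvector lie between two ellipses or two hyperbolas. By homogeneity, the same bound holds for the area of $\{|\Psi|\le u,\ |\beta_l|\le2\}$ in the plane $\sum_l\beta_l=1$. Hence
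\[
|H'|\le C\Delta\,u\log(1/u)\le C\delta L/\omega .
\]

Suppose next that $\sigma<\sigma_0$, and let $v$ be the leading unit eigenvector. Then $|v\cdot\beta|\le C\sqrt{\sigma_0}$ on $H'$. The coordinate vectors of any three points of $H'$ thus have a determinant of modulus at most $C\sqrt{\sigma_0}\le1/2$. Consequently $\Delta(H')\le\Delta(H)/2$, and we return to Step~2 with $H'$ in place of $H$.

Start this procedure with the set in \eqref{eq:weak}. After $O(L)$ rounds, either the first case has occurred or $\Delta\le C_1\delta/\omega$. Each round discards an area of at most $C\delta/\omega$. This proves \eqref{eq:weak}.
\end{proof}

\subsection{The size of an accurate network}

\begin{Theorem}[Lower bound]\label{thm:main}
Let $F$ be isotropic with an axial contact in $U$. Let $2\le k\le3$, or let $k=4$ and the contact be strong. For small $\tau$, every convex circuit on $E$ with grouping size $k$ whose output is within $\tau$ of $F$ on $U$ has at least $c\tau^{-1/2}|\log\tau|^{-k-3}$ nodes. In particular,
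\[
P_k(F,U,\tau)\ge c\,\tau^{-1/2}\,|\log\tau|^{-k-3}.
\]
\end{Theorem}

\begin{proof}
By (c), $a_n\ge c$ outside a strip of width $C\delta$, and $|a_n|\le C$ on $X$. Thus $\int_Xa_n\ge c$ for small $\delta$. By (a), $a_i=0$ at the inputs. Integrating \eqref{eq:telescope} over $X$ and using Lemma~\ref{lem:gate}, we obtain $c\le Cn\delta L^{k+3}$.
\end{proof}

\begin{Remark}
A plain maximum of affine functions of $M(\varepsilon)$ needs at least $c/\tau$ terms for such an $F$. Indeed, suppose that the same term is active at $B_x$ and at $B_{x'}$. Lemma~\ref{lem:tangent} gives $(x\cdot y)^2\le C\tau$ for all unit $y\perp x'$. Each term therefore serves a set of directions of area $O(\tau)$.
\end{Remark}

\section{Applications}

\subsection{Relaxation of a double-well energy}

Let $W=\min(W_1,W_2)$, where
\begin{equation}\label{eq:wells}
\begin{gathered}
W_i(\varepsilon)=\kappa_i(\tr\varepsilon)^2+\mu_i|\dev\varepsilon|^2+\gamma_i,\\
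\kappa_1>\kappa_2>0,\qquad\mu_1>\mu_2>0,\qquad\gamma_1<\gamma_2 .
\end{gathered}
\end{equation}
The planar benchmark in \cite{Gammer} has this form. The relaxation of such energies is classical \cite{AK,CB}. We do not need a formula for it, only one family of cofactor translations of the kind used in \cite{CB}.

\begin{Theorem}[Double-well envelopes]\label{thm:wells}
Assume \eqref{eq:wells}, and let $F$ be isotropic with $W^{\mathrm{spc}}\le F\le W$. Then $F$ has an axial contact in every sufficiently large ball $U$. For such $U$, for $k\in\{2,3\}$ and for small $\tau$,
\[
P_k(F,U,\tau)\ge c\,\tau^{-1/2}\,|\log\tau|^{-k-3}.
\]
This applies to the symmetric polyconvex and to the symmetric quasiconvex envelope of $W$.
\end{Theorem}

\begin{proof}
Put $t=\varepsilon_{11}$, $u=\varepsilon_{22}+\varepsilon_{33}$ and $w=(\varepsilon_{12},\varepsilon_{13})$. Let $\varepsilon^\circ$ be the traceless part of the lower right $2\times2$ block. Then $(\cof\varepsilon)_{11}=u^2/4-|\varepsilon^\circ|^2/2$, and
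\begin{equation}\label{eq:translate}
W_i(\varepsilon)+2\mu_2(\cof\varepsilon)_{11}=h_i(t,u)+\gamma_i+(\mu_i-\mu_2)|\varepsilon^\circ|^2+2\mu_i|w|^2,
\end{equation}
where
\[
h_i(t,u)=\kappa_i(t+u)^2+\frac{\mu_i}6(2t-u)^2+\frac{\mu_2}2u^2 .
\]
The forms $h_2$ and $h_1-h_2$ are positive definite.

We look for a common tangent plane of $h_1+\gamma_1$ and $h_2+\gamma_2$ that touches them at points $v_1=(t_0,u_1)$ and $v_2=(t_0,u_2)=v_1+(0,d)$, with $d\ne0$. The slopes agree if and only if
\begin{equation}\label{eq:slopes}
\nabla(h_1-h_2)(v_1)=\nabla h_2(0,d).
\end{equation}
This determines $v_1$ as a linear function of $d$. The common slope $\pi$ is non-zero, since $v_1\ne v_2$. The intercepts are $\gamma_i-h_i(v_i)=\gamma_i-h_i^*(\pi)$, where $h_i^*$ is the convex conjugate. Now $h_2^*(\pi)-h_1^*(\pi)$ is a positive multiple of $d^2$, so we can choose $d$ to make it equal to $\gamma_2-\gamma_1$. Let $\ell(t,u)$ be the resulting common tangent plane.

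Subtracting the two components of \eqref{eq:slopes} gives $(\mu_1-\mu_2)(2t_0-u_1)=-2\mu_2d$. Hence
\[
s:=2t_0-u_2=-d\Bigl(1+\frac{2\mu_2}{\mu_1-\mu_2}\Bigr)\ne0 .
\]
The function $\ell(t,u)-2\mu_2(\cof\varepsilon)_{11}$ is symmetric polyconvex. It lies below $W$ by \eqref{eq:translate}, and therefore below $F$. Its restriction to diagonal strains is
\[
q(\nu)=\ell(\nu_1,\nu_2+\nu_3)-2\mu_2\nu_2\nu_3 .
\]
By \eqref{eq:translate}, $q$ touches $W_1$ at $(t_0,u_1/2,u_1/2)$. It touches $W_2$ on the whole line $\{\nu_1=t_0,\ \nu_2+\nu_3=u_2\}$. We choose
\[
\zeta^1=\tfrac12(u_1,u_1),\quad\zeta^2=\tfrac12(u_2,u_2),\quad\zeta^{3,4}=\zeta^2\pm\tfrac12(d,-d),\quad r_0=\tfrac14(u_1+u_2),
\]
with weights $\frac12,\frac14,\frac18,\frac18$, and we verify Definition~\ref{def:contact}.

A multi-affine function that vanishes at $\zeta^2,\zeta^3,\zeta^4$ is a multiple of $\nu_2+\nu_3-u_2$. If it also vanishes at $\zeta^1$, it is zero. The weights reproduce affine functions at $(r_0,r_0)$, and the weighted mean of $(\nu_2-r_0)(\nu_3-r_0)$ is $d^2/16-d^2/16=0$. This proves (i).

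At each point $(t_0,\zeta^l)$, one of the non-negative quadratic polynomials $W_i-q$ vanishes. Since $q\le f\le W_i$ on diagonal strains, (ii) follows.

The point $(t_0,t_0,t_0-s)$ lies on the line of contact, so $f$, $q$ and $W_2$ agree there. At the permuted point $(t_0-s,t_0,t_0)$, the value of $W_2$ is the same, while \eqref{eq:translate} gives $W_2-q=h_2(-s,s)>0$. This proves (iii), and Theorem~\ref{thm:main} gives the bound.
\end{proof}

\subsection{Principal strain criteria}

For the largest principal strain the lower bound can be attained. The construction uses a doubling recursion for the Euclidean norm. It is related to the polyhedral approximation of the disc in \cite{BTN} and to the approximation of the square in \cite{HKS}.

\begin{Lemma}\label{lem:double}
For $a,b\ge0$ define $u_0=\max(a,b)$, $v_0=(a+b)/\sqrt2$, and
\[
u_{l+1}=\max(u_l,v_l),\qquad v_{l+1}=\frac{u_l+v_l}{2\cos(\vartheta_l/4)},\qquad\vartheta_l=2^{-l-1}\pi .
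\]
Then $\cos(\vartheta_l/2)\sqrt{a^2+b^2}\le u_l\le\sqrt{a^2+b^2}$.
\end{Lemma}

\begin{proof}
Write $(a,b)=r(\cos\phi,\sin\phi)$ with $\phi\in[0,\pi/2]$. We claim that $u_l=r\cos(\phi-\phi_l)$ and $v_l=r\cos(\phi-\phi_l')$. Here $\phi_l$ is a nearest point to $\phi$ in the grid of mesh $\vartheta_l$ on $[0,\pi/2]$, and $\phi_l'$ is a nearest midpoint of that grid.

The claim holds for $l=0$, and the induction step for $u_l$ is clear. For $v_l$, note that $\phi$ lies between $\phi_l$ and $\phi_l'$, which are $\vartheta_l/2$ apart. Their mean is a nearest midpoint of the next grid, and
\[
u_l+v_l=2r\cos(\vartheta_l/4)\cos\bigl(\phi-\tfrac12(\phi_l+\phi_l')\bigr).
\]
This proves the claim. The lemma follows because $|\phi-\phi_l|\le\vartheta_l/2$.
\end{proof}

\begin{Theorem}[The largest principal strain]\label{thm:rankine}
Let $U$ be the unit ball and let $\tau$ be small.
\begin{enumerate}[label=(\roman*),noitemsep]
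\item For $k\in\{2,3,4\}$,
\[
c\,\tau^{-1/2}|\log\tau|^{-k-3}\le P_k(\lmax,U,\tau)\le C\,\tau^{-1/2}|\log\tau| .
\]
The upper bound is attained with pairwise maxima and bounded width.
\item For $k=5$, an SPCNN of fixed size represents $\lmax$ exactly.
\item On $2\times2$ strains, an SPCNN with pairwise maxima and size $C|\log\tau|$ has error at most $\tau$ on the unit ball.
\item On $3\times3$ strains, an unconstrained ReLU network of size $C|\log\tau|^2$ has error at most $\tau$ on $U$.
\end{enumerate}
\end{Theorem}

\begin{proof}
For the lower bound in (i), take $q(\nu)=\nu_1$, $t_0=0$, $s=\frac1{10}$ and $r_0=-2s$. Let the $\zeta^l$ be the four points of $\{-s,-3s\}^2$, with equal weights. This is a strong axial contact, so Theorem~\ref{thm:main} applies.

Next we prove (iii). In two dimensions,
\[
\lmax(\varepsilon)=\tfrac12\tr\varepsilon+\sqrt{a^2+b^2},\qquad a=\tfrac12|\varepsilon_{11}-\varepsilon_{22}|,\quad b=|\varepsilon_{12}| .
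\]
Each of $a$ and $b$ is a maximum of two linear functions. Every step in Lemma~\ref{lem:double} is one layer of bounded width with non-negative weights, and the error after $l$ steps is $O(4^{-l})$.

For the upper bound in (i), consider $J$ equally spaced planes through a common axis. Every unit vector makes an angle of at most $\pi/(2J)$ with one of them. If a unit vector $x$ makes the angle $\vartheta$ with a leading eigenvector, then
\[
x\cdot\varepsilon x\ge\lmax-(\lmax-\lmin)\sin^2\vartheta .
\]
So the maximum of the largest eigenvalues of the $J$ planar restrictions of $\varepsilon$ differs from $\lmax(\varepsilon)$ by $O(J^{-2})$. Take $J$ of order $\tau^{-1/2}$. Apply (iii) to the planes one after another, and carry the running maximum through the layers. For $k=3,4$ the additional arguments are ignored.

For (ii), let $u_1,\dots,u_5$ be linear coordinates of $\dev\varepsilon$. The function $g(u)=\lmax(\dev\varepsilon)+K\sum_lu_l$ is convex, and it is non-decreasing for large $K$. A second layer adds the linear term $\frac13\tr\varepsilon-K\sum_lu_l$.

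For (iv) we use bisection. Let $\chi(t)=\det(tI-\varepsilon)$ and $\mu(t)=\min\{\chi(t),\chi'(t),\chi''(t)\}$ for $|t|\le1$. If $t\ge\lmax+\tau$, then $\mu(t)\ge\tau^3$. If $h=\lmax-t\in[\tau,2]$, then Taylor's formula gives
\[
0=\chi(\lmax)\ge\mu(t)\bigl(1+h+h^2/2\bigr)+h^3,
\]
so $\mu(t)\le-\tau^3/5$. A ReLU network of size $O(\log(1/\zeta))$ multiplies two bounded numbers with error $\zeta$ \cite[Prop.~3]{Yarotsky}. A network of size $O(|\log\tau|)$ therefore computes some $\tilde\mu$ with $|\tilde\mu-\mu|\le\tau^3/10$.

Let $\varsigma(t)$ be $10\tilde\mu(t)/\tau^3$, clipped to $[-1,1]$. It equals the sign of $t-\lmax$ whenever $|t-\lmax|\ge\tau$. The iteration $t_0=0$, $t_{l+1}=t_l-2^{-l-1}\varsigma(t_l)$ stays in $[-1,1]$ and satisfies $|t_l-\lmax|\le2^{-l}+\tau$ by induction. After $O(|\log\tau|)$ steps the error is at most $2\tau$. It remains to replace $\tau$ by $\tau/2$.
\end{proof}

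\begin{Remark}
The upper bound in (i) extends to every finite maximum of functions $a\lmax-b\lmin+a'\tr\varepsilon+b'$ with $a,b\ge0$. The lower bound holds for any isotropic $F$ that equals $a\lmax+a'\tr\varepsilon+b'$, with $a>0$, near some hydrostatic strain in the interior of $U$. To see this, shift and shrink the contact above. The exponent $1/2$ is thus also optimal for the spectral norm, and for the Mohr--Coulomb criterion with a tension cut-off if $U$ contains the apex of the cut-off in its interior.
\end{Remark}

\begin{Remark}
The substitution $\varepsilon\mapsto A^T\varepsilon A$ acts linearly on $M(\varepsilon)$. So (i) also holds for the anisotropic criterion $\lmax(A^T\varepsilon A)$ with invertible $A$. Moreover, a convex circuit in the minors of a full deformation gradient restricts to a circuit on $E$ for symmetric gradients. The lower bound in (i) therefore holds for finite-strain polyconvex networks in the minors that approximate the largest principal stretch in a neighbourhood of the identity.
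\end{Remark}

We do not know the optimal exponent in Theorem~\ref{thm:wells}, and we have no lower bound for the Tresca function $\lmax-\lmin$.

\subsection{Comparison with extended formulations}

The extension complexity of a polytope is the least number of facets of a polytope that projects onto it. It is at most twice the number of neurons of any input-convex rank-two maxout network for the support function \cite{HL}. The exact version of our argument shows that this bound can be exponentially far from the truth already in dimension four.

Let $K_N$ be the convex hull of the points $(t,t^2,t^3,t^4)$, $t=1,\dots,N$. Its extension complexity is $O(\log^2N)$ \cite{BFMP}.

\begin{Theorem}[Cyclic polytopes]\label{thm:cyclic}
Every convex circuit on $\R^4$ with grouping size $k\le3$ whose last node is the support function of $K_N$ has at least $N/32-3$ nodes.
\end{Theorem}

\begin{proof}
We may assume $N\ge3$. Let $X=\{(1,t,t^2):t=1,\dots,N\}$. Any three of these vectors are linearly independent. For $x=(1,t,t^2)$, the number $x\cdot\varepsilon x$ is a quartic polynomial in $t$ whose coefficients are linear in $\varepsilon$, and every quartic arises in this way. With three additional nodes we thus obtain a circuit on $\Sym$ whose last node is
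\[
z_n(\varepsilon)=\max\Bigl\{0,\ \max_{x\in X}x\cdot\varepsilon x\Bigr\}.
\]
For each $x\in X$ choose a base point at which $x$ is the only maximizer and the value is positive. Then $\ell_{n,x}(\varepsilon)=x\cdot\varepsilon x$. Put
\[
S_i(x,y)=(z_i-\ell_{i,x})(-y\otimes y)-(z_i-\ell_{i,x})(0).
\]
Then $S_n(x,y)=(x\cdot y)^2$, and Lemma~\ref{lem:back} gives $m_i(x)|S_i(x,y)|\le(x\cdot y)^2$. Property (a) holds as before, and (d) holds with dimension $k+1\le4$.

Let $m_i(x)>0$ and $m_i(x')>0$. On the plane $y\perp x'$ we have $S_i(x',y)=0$. Hence $S_i(x,\cdot)$ is a quadratic form on this plane, bounded by a multiple of $(x\cdot y)^2$, and so it is itself a multiple of $(x\cdot y)^2$. The factor is the same for all $x'\ne x$, because a non-zero vector orthogonal to two such points is not orthogonal to $x$. Call this factor $a_i(x)$. Put $a_i(x)=0$ if $m_i(x)=0$ or if there is no such $x'$. Then $a_n=1$, and $a_i=0$ at the inputs.

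Fix a gate $j$, and define $\Lambda$ and $D$ as in Lemma~\ref{lem:gate}. Divide $\{m_j>0\}$ into at most eight classes according to which of the $m_{j_r}$ vanish. In a class with at least three points, choose $x^1,x^2,x^3$ and form the set $Y$ as before. Then $D(x,y)=\Lambda(x)(x\cdot y)^2$ for all $x$ in the class and all $y\in Y$. By (d), we have $\Lambda(x)\Psi(x)=0$ on the class for all $\Psi$ in a two-dimensional space of quadratic forms. The forms that vanish on the whole curve $(1,t,t^2)$ make up a space of dimension one. So some $\Psi$ restricts to a non-zero quartic in $t$, and $\Lambda\ne0$ at no more than four points of the class.

Each gate thus contributes to \eqref{eq:telescope} for at most $32$ points of $X$. Since $a_n=1$ on all of $X$, we conclude that $N\le32n$.
\end{proof}

\end{document}
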